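# A Faster Deterministic Algorithm for Minimum Cost Flows with Arbitrary Costs and Few Capacity Scales

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Capacity scaling solves the minimum cost flow problem in a time that does not depend on the arc costs. On a network with $n$ nodes and $m$ arcs, it spends $O(m)$ shortest path computations on each scale, but only $O(n)$ if the network is uncapacitated. In this paper, we close the resulting gap in running time up to a factor of $m^{o(1)}$. We describe a deterministic, strongly polynomial algorithm that accepts arbitrary real costs, supplies and capacities, and runs in $nm^{1+o(1)}(1+\min\{S,m/n\})$ time. Here $S$ is the number of intervals of the form $(a/m,a]$ needed to cover the finite capacities. In particular, the time is $nm^{1+o(1)}$ whenever the finite capacities are within a polynomial factor of one another. The bound improves Orlin's $O(m\log n\,(m+n\log n))$ bound by a polynomial factor when $n(S+1)\le m^{1-\gamma}$ for a fixed $\gamma>0$. It gives no improvement on sparse networks or when $S\ge m/n$. Our main tool holds for all finite capacities. It is a version of Tardos's cost-rounding method that performs $O(n\log(2m/n))$ iterations in place of $O(m)$, by choosing node potentials as medians over arc-disjoint forests.

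## 1. INTRODUCTION

The minimum cost flow problem with integral data can now be solved in almost-linear time. Chen et al. [2022] gave a randomized algorithm, van den Brand et al. [2023] gave a deterministic one, and a recent preprint (arXiv:2612.21496) obtains near-linear expected time. These running times grow with the number of bits in the costs. For arbitrary costs, the classical approach is the capacity scaling method of Edmonds and Karp [1972]. Its strongly polynomial form, due to Orlin [1993], has to our knowledge remained the fastest deterministic algorithm for general data.

Our starting point is the primal capacity scaling algorithm of Sokkalingam, Ahuja and Orlin [1996]. It cancels $O(m)$ cycles per scale and finds each by a shortest path computation. They also show that $O(n)$ cancellations per scale suffice in an uncapacitated network. We ask whether a scale of a capacitated network can likewise be handled in about $nm$ time, whatever the costs. The question is already of interest for a single scale, such as a transportation problem with real costs and unit capacities. We show that the answer is yes.

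Figure 1 compares our result with earlier deterministic algorithms. In the table, $C$ bounds the costs and $U$ bounds the supplies and finite capacities, when these are integers. The *number of capacity scales* $S$ is the least number of intervals $(a/m,a]$ that cover all finite capacities. For integer capacities, $S\le 1+\log_m U$.

| No. | Approach | Reference | Costs | Running time |
|---|---|---|---|---|
| 1. | Cycle canceling with cost scaling | Goldberg and Tarjan [1989] | arbitrary | $O(nm^2\log^2 n)$ |
| 2. | Capacity rounding | Galil and Tardos [1988] | arbitrary | $O(n^2\log n\,(m+n\log n))$ |
| 3. | Dual capacity scaling | Orlin [1993] | arbitrary | $O(m\log n\,(m+n\log n))$ |
| 4. | Primal capacity scaling | Sokkalingam, Ahuja and Orlin [1996] | arbitrary | $O(m(m+n\log n)\min\{\log(nU),m\log n\})$ |
| 5. | Interior point method | van den Brand et al. [2023] | integer | $m^{1+o(1)}\log U\log C$ |
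| 6. | Cost rounding around median potentials | This paper | arbitrary | $nm^{1+o(1)}(1+\min\{S,m/n\})$ |

**Figure 1. Deterministic algorithms for the minimum cost flow problem.**

The standard way to apply an integer algorithm to arbitrary costs is due to Tardos [1985]. One chooses node potentials, rounds the reduced costs, solves the rounded problem, and fixes the flow on at least one arc. This takes up to $m$ iterations, so even an almost-linear subroutine yields only $m^{2+o(1)}$ time.

The difficulty lies in the choice of potentials. If they are computed from a spanning tree, then one tree arc with a large optimal reduced cost can distort all of them, and the iteration may expose only that arc. We instead take medians over many arc-disjoint forests. In a highly connected part of the network, such potentials can be distorted only by many arcs, and the iteration fixes all of those arcs. In a poorly connected part a few arcs suffice, but few arcs ever belong to such parts.

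This paper makes two contributions:

1. We reduce a minimum cost flow problem with finite capacities and arbitrary costs to $O(n\log(2m/n))$ problems with integer costs of $O(\log^3 m)$ bits. Each is accompanied by $O(\log m)$ maximum flow problems (Theorem 1). The reduction is deterministic and combinatorial.
2. We derive the time bound in the last row of Figure 1 (Theorem 3). For example, if $m=\Theta(n^2)$ and the finite capacities are within a polynomial factor of one another, the deterministic bound falls from $O(n^4\log n)$ to $n^{3+o(1)}$.

We do not improve Orlin's bound on all instances. When the capacities occupy $m/n$ or more scales, our bound is $m^{2+o(1)}$. Our comparisons also concern deterministic algorithms only. Randomization is known to help with real costs in the special case of shortest paths (Fineman [2024]).

Several ingredients come from earlier work. The rule for fixing arcs is Tardos's. Rounding capacities in order to discard bounds goes back to Fujishige [1986] and Galil and Tardos [1988]. The forest decomposition is due to Nagamochi and Ibaraki [1992]. Its repeated use with contraction, and the counting of weakly connected arcs, come from work on cuts by Matula [1993] and Benczúr and Karger [2015]. The new elements are the median potentials and the iteration bound that they give.

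## 2. PRELIMINARIES

In this section, we fix notation and collect the known facts that we need.

### Problem Statement

Let $G=(N,A)$ be a directed network with $n$ nodes and $m$ arcs, where $m\ge n\ge2$. Parallel arcs are allowed, but loops are not. The problem is to minimize $\sum_{e\in A}c_ex_e$ subject to

$$\sum_{e\text{ leaves }i}x_e-\sum_{e\text{ enters }i}x_e=b(i)\quad\text{for all } i\in N, \tag{1a}$$

$$l_e\le x_e\le u_e\quad\text{for all } e\in A. \tag{1b}$$

In the input problem, $l_e=0$ and $0<u_e\le\infty$. Other bounds arise in subproblems. We assume that the problem has an optimal solution, which can be checked by one maximum flow computation and one run of the Bellman–Ford algorithm.

Running times count arithmetic operations and comparisons. Logarithms have base 2 unless another base is shown. For residual networks, flow decomposition and complementary slackness, we refer to Ahuja, Magnanti and Orlin [1993].

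### Subroutines

We use the following published results. All four algorithms are deterministic.

**(R1)** A maximum flow, and hence a feasible solution of (1) if one exists, can be found in $O(nm\log n)$ time (Sleator and Tarjan [1983]).

**(R2)** A minimum cost flow problem with at most $n$ capacitated arcs can be solved in strongly polynomial $O(n\log n\,(m+n\log n))$ time (Orlin [1993]).

**(R3)** A minimum cost flow problem with integer supplies and bounds of magnitude at most $U$, and integer costs of magnitude at most $C$, can be solved in $m^{1+o(1)}\log U\log C$ time, where $U,C\ge2$. This includes the maximum flow problem (van den Brand et al. [2023]).

**(R4)** In linear time, the edges of an undirected multigraph $H$ can be partitioned into forests $F_1,F_2,\dots$ such that each $F_k$ is a maximal forest of $H-(F_1\cup\dots\cup F_{k-1})$ (Nagamochi and Ibaraki [1992]).

### Approximate Optimality

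For node potentials $\pi$, the reduced cost of an arc $e=(i,j)$ is $c^\pi_e=c_e-\pi(i)+\pi(j)$. A feasible flow $x$ is *$\varepsilon$-optimal with respect to $\pi$* if

$$c^\pi_e>\varepsilon\ \Rightarrow\ x_e=l_e,\qquad\qquad c^\pi_e<-\varepsilon\ \Rightarrow\ x_e=u_e. \tag{2}$$

Equivalently, every arc of the residual network $G(x)$ has reduced cost at least $-\varepsilon$. A $0$-optimal flow is optimal. The following lemma is Tardos's fixing rule.

**Lemma 1.** *If $x$ is $\varepsilon$-optimal with respect to $\pi$ and $|c^\pi_e|>n\varepsilon$, then $x^*_e=x_e$ for every optimal flow $x^*$.*

**Proof.** Suppose that $c^\pi_e>n\varepsilon$; the other case is symmetric. Then $x_e=l_e$. If $x^*_e>x_e$, a flow decomposition of $x^*-x$ contains a cycle of $G(x)$ that traverses $e$ forward. Its cost exceeds $n\varepsilon-(n-1)\varepsilon\ge0$. Its reversal is therefore a negative cycle in $G(x^*)$, a contradiction. ♦

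### Relaxing Bounds

We also use a standard proximity property.

**Lemma 2.** *Let problem $Q$ be obtained from problem $Q'$ by moving some finite bounds outward, by amounts whose sum is at most $\Gamma$. Let $x$ be optimal for $Q'$, and suppose that $Q$ has an optimal solution. Then $Q$ has an optimal solution $x^*$ with $|x^*_e-x_e|\le\Gamma$ for all $e$.*

**Proof.** Choose an optimal solution $x^*$ of $Q$ that minimizes $\sum_e|x^*_e-x_e|$. Decompose $x^*-x$ into cycle flows that agree with it in sign, and let $W$ be one of the cycles.

Suppose that a positive amount could be sent along $W$ from $x$ within the bounds of $Q'$. Then $W$ would have nonnegative cost, and subtracting its cycle flow from $x^*$ would give an optimal solution closer to $x$. Hence $W$ contains an arc $e$ on which $x$ is at the bound of $Q'$ in the direction of $W$.

The cycles through such an arc carry $|x^*_e-x_e|$ units in total, which is at most the amount by which that bound was moved. All the cycles together therefore carry at most $\Gamma$ units. ♦

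### Weak Arcs

When we speak of forests and connectivity, we ignore arc directions. Let $E\subseteq A$. An arc of $E$ is *$k$-weak in $E$* if it belongs to no $k$-edge-connected subgraph of $(N,E)$. Benczúr and Karger [2015] bound the number of weak arcs in a single graph. The same bound holds cumulatively when arcs are deleted.

**Lemma 3.** *Let $E_1\supseteq E_2\supseteq\cdots$ be sets of arcs. Fewer than $kn$ arcs are $k$-weak in at least one of these sets.*

**Proof.** Start with the partition $\{N\}$ and process $r=1,2,\dots$ in order. While some part induces a subgraph of $(N,E_r)$ that has a cut with fewer than $k$ arcs, split the part along this cut and mark the arcs of the cut.

When no further split is possible, each part is a single node or induces a $k$-edge-connected subgraph. Thus an arc that is $k$-weak in $E_r$ joins two different parts. It was present when its ends were separated, and so it was marked. There are at most $n-1$ splits in all, and each marks fewer than $k$ arcs. ♦

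## 3. COMPUTING MEDIAN POTENTIALS

Let $E\subseteq A$. Suppose that some unknown potentials $\rho$ give small reduced costs to all but a few arcs of $E$. In this section, we compute potentials $\pi$ whose reduced costs on $E$ are close to those of every such $\rho$. The computation is not told what "small" means, and the exceptional arcs may have arbitrarily large reduced costs.

We use the following notation.

**Blocks.** The procedure maintains potentials $\pi$ and a partition of $N$ into *blocks*. To *shift* a block by $\sigma$ is to add $\sigma$ to the potential of each of its nodes.

**Block Graph.** The *block graph* $H$ is the multigraph whose nodes are the blocks and whose edges are the arcs of $E$ that join different blocks.

**Parameters.** Let $T$ be the least power of 2 with $T\ge m/n$, and let

$$L=\lceil\log n\rceil,\qquad P=L(1+\log T),\qquad D=(3n)^P .$$

Thus $P=O(\log^2m)$ and $\log D=O(\log^3m)$.

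**Median.** The median of $t$ numbers is the $\lceil t/2\rceil$-th smallest. It lies in every interval that contains more than half of the numbers.

Figure 2 describes the procedure. We call one execution of its inner loop a *$t$-pass*. There are $P$ passes in all.

```
procedure median-potentials(E);
begin
    π := 0, and let every node form its own block;
    for t := T, T/2, T/4, ..., 1 do
        repeat L times
        begin {t-pass}
            compute the forests F_1, ..., F_t of H, as in (R4);
            for k := 1 to t do
                compute numbers σ_k(B) such that shifting each block B
                by σ_k(B) would give every arc of F_k zero reduced cost;
            for each component K of F_t with at least two blocks do
            begin
                select a block R of K;
                shift each block B of K by the median of the t numbers
                    σ_k(B) − σ_k(R),  k = 1, ..., t;
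                merge the blocks of K into one block;
            end;
        end; {t-pass}
    return π;
end;
```

**Figure 2. The procedure median-potentials.**

The numbers $\sigma_k(B)$ exist because $F_k$ is a forest. The maximality of the forests has two consequences that we use below:

- Blocks that are connected in $F_t$ are connected in each of $F_1,\dots,F_t$.
- Every edge of $H$ outside $F_1\cup\dots\cup F_{t-1}$ has both ends in one component of $F_t$, and so disappears from $H$ during the pass.

In particular, after a $1$-pass every arc of $E$ has both ends in the same block.

**Lemma 4.** *The procedure median-potentials runs in $O(m\log^2m)$ time.*

**Proof.** Consider one pass. By (R4), the forests take $O(m)$ time. We need $\sigma_k(B)$ only for blocks incident to an arc of $F_k$, and a traversal finds these values in $O(|F_k|)$ time. Every block for which a median is taken has degree at least $t$ in $H$. With linear-time selection, the medians therefore take $O(m)$ time in total. There are $O(\log^2m)$ passes. ♦

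The next lemma shows that passes with few forests involve only poorly connected arcs.

**Lemma 5.** *If $t<T$, then every edge of the block graph at the start of a $t$-pass is $8t$-weak in $E$.*

**Proof.** We show, for every value of $t$, that after the $L$ $t$-passes each $4t$-edge-connected subgraph $J$ of $(N,E)$ lies within one block. Applying this statement to $2t$ gives the lemma.

Suppose that $J$ meets $h$ blocks before a $t$-pass and $h'\ge2$ blocks after it. Each of the $h'$ new blocks is joined to the others by at least $4t$ arcs of $J$. Hence at least $2th'$ arcs of $J$ remain in the block graph.

All these arcs belong to $F_1\cup\dots\cup F_{t-1}$, and each forest contains at most $h-1$ arcs of $J$. Thus $2th'\le th$, that is, $h'\le h/2$. Since $h\le n\le2^L$, the subgraph $J$ cannot meet two blocks after $L$ passes. ♦

We now prove the main property of the procedure. Call a set $Z\subseteq E$ *light* if, for every $t$ and every $t$-pass, fewer than $t/2$ arcs of $Z$ belong to the block graph at the start of the pass.

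**Lemma 6.** *Let $\pi$ be the output of median-potentials$(E)$. Let $\rho$ be any node potentials, let $\theta\ge0$, and let $Z$ be a light set such that $|c^\rho_e|\le\theta$ for all $e\in E\setminus Z$. Then*

$$|c^\pi_e-c^\rho_e|\le D\theta\quad\text{for all } e\in E. \tag{3}$$

**Proof.** At any point of the procedure, let $d=\pi-\rho$. For an arc $e=(i,j)$,

$$c^\pi_e-c^\rho_e=d(j)-d(i). \tag{4}$$

Let $\omega$ be the largest value of $|d(i)-d(j)|$ over pairs of nodes in the same block. Initially $\omega=0$. We show that one pass multiplies $\omega+\theta$ by at most $3n$.

Consider a $t$-pass, and let $d$ and $\omega$ have their values at its start. The forests are disjoint and $Z$ is light, so more than half of $F_1,\dots,F_t$ contain no arc of $Z$. Let $F_k$ be such a forest. For a node $v$ in block $B$, put $d_k(v)=d(v)+\sigma_k(B)$.

The shifts $\sigma_k$ give zero reduced cost to every arc $e=(i,j)$ of $F_k$. By (4), $|d_k(j)-d_k(i)|=|c^\rho_e|\le\theta$. Within a block, $d_k$ varies by at most $\omega$.

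Now let $K$ be a component of $F_t$ with selected block $R$. Fix a node $r\in R$, and let $v$ be a node in a block $B$ of $K$. The forest $F_k$ contains a path from $R$ to $B$, and this path visits at most $n$ blocks. Summing along it gives $|d_k(v)-d_k(r)|\le n(\omega+\theta)$, that is,

$$\bigl|\,d(v)-d(r)+\sigma_k(B)-\sigma_k(R)\,\bigr|\le n(\omega+\theta). \tag{5}$$

Inequality (5) holds for more than half of the indices $k$. It therefore remains true when $\sigma_k(B)-\sigma_k(R)$ is replaced by its median. So after the shifts, the value of $d$ at every node of the merged block is within $n(\omega+\theta)$ of $d(r)$.

Blocks that are not merged do not change. The new value $\omega'$ thus satisfies $\omega'\le2n(\omega+\theta)$, and $\omega'+\theta\le3n(\omega+\theta)$.

After $P$ passes, $\omega\le D\theta$. Every arc of $E$ then lies within a block, and (3) follows from (4). ♦

## 4. MEDIAN ROUNDING ALGORITHM

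In this section, all bounds are finite, but the data are otherwise arbitrary. We describe the median rounding algorithm and show that it terminates after $O(n\log(2m/n))$ iterations.

The algorithm maintains a set $E$ of unfixed arcs. To *fix* an arc at a value is to set both of its bounds to that value and remove it from $E$. Feasibility and $\varepsilon$-optimality always refer to the current bounds, so fixed arcs satisfy (2) automatically. Figure 3 describes the algorithm.

```
algorithm median-rounding;
begin
    E := A;
    loop {iteration}
        π := median-potentials(E);
        find the least ε ≥ 0 for which some feasible flow x
            is ε-optimal with respect to π, together with such an x;
        if ε = 0 then return x;

        Z_1 := {e ∈ E : |c^π_e| > nε};
        fix each e ∈ Z_1 at x_e;

        η := ε/(4nD);
        a_e := ⌊c^π_e / η⌋ for e ∈ E, and a_e := 0 for fixed arcs;
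        find an optimal flow y and optimal potentials p for the costs a;
        ρ := π + ηp;

        Z_2 := {e ∈ E : |c^ρ_e| > nη};
        fix each e ∈ Z_2 at y_e;
    end; {iteration}
end;
```

**Figure 3. The median rounding algorithm.**

**Lemma 7.** *Every iteration that does not return satisfies the following properties:*

*(a) The flow $y$ is $\eta$-optimal with respect to $\rho$.*

*(b) The set of optimal flows does not change.*

*(c) The set $Z=Z_1\cup Z_2$ is not light for this iteration's call of median-potentials.*

**Proof.** Let $E$ denote the set of unfixed arcs at the start of the iteration. For an arc $e=(i,j)\in E\setminus Z_1$,

$$c^\rho_e=\eta\,\bigl(a_e-p(i)+p(j)\bigr)+\bigl(c^\pi_e-\eta a_e\bigr),$$

and the last term lies in $[0,\eta)$. If $|c^\rho_e|>\eta$, then $a_e-p(i)+p(j)$ is nonzero and has the sign of $c^\rho_e$. Complementary slackness for $y$ and $p$ now gives part (a).

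Part (b) follows from Lemma 1, applied first to $x$, $\pi$ and $\varepsilon$, and then to $y$, $\rho$ and $\eta$.

To prove part (c), suppose that $Z$ is light. Every arc of $E\setminus Z$ has $|c^\rho_e|\le n\eta$. Lemma 6 with $\theta=n\eta$ gives

$$|c^\pi_e-c^\rho_e|\le Dn\eta=\varepsilon/4\quad\text{for all } e\in E .$$

We claim that $y$ is $(\varepsilon/2)$-optimal with respect to $\pi$, for the bounds in force at the start of the iteration.

- If $e\in E\setminus Z_1$ and $|c^\pi_e|>\varepsilon/2$, then $c^\rho_e$ has the same sign as $c^\pi_e$, and $|c^\rho_e|>\varepsilon/4\ge\eta$. By part (a), $y_e$ is at the bound required by (2).
- If $e\in Z_1$, then $y_e=x_e$. This is the required bound because $x$ is $\varepsilon$-optimal and $|c^\pi_e|>\varepsilon$.

The claim contradicts the minimality of $\varepsilon>0$. ♦

By Lemma 7(b), a flow returned by the algorithm is optimal for the original problem. We next count the iterations.

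**Lemma 8.** *The algorithm performs at most $16n(1+\log T)+1$ iterations.*

**Proof.** By Lemma 7(c), each iteration that does not return has a $t$-pass whose block graph contains at least $t/2$ of the arcs fixed in that iteration. Assign the iteration to one such value of $t$.

No arc is fixed twice, so at most $2m/T\le2n$ iterations are assigned to $T$.

Now let $t<T$. By Lemma 5, an iteration assigned to $t$ fixes at least $t/2$ arcs that are $8t$-weak in the set $E$ with which it began. These sets decrease from one iteration to the next. By Lemma 3, there are fewer than $8tn$ such arcs over the entire execution. Hence at most $16n$ iterations are assigned to $t$.

There are $1+\log T$ values of $t$, and one further iteration returns the flow. ♦

It remains to examine the work in an iteration. The conditions (2) change only when $\varepsilon$ reaches one of the numbers $|c^\pi_e|$. The least admissible $\varepsilon$ is therefore zero or one of these numbers. To test a candidate, we set the arcs named in (2) to their required bounds and solve a feasibility problem. Binary search thus finds $\varepsilon$ and $x$ with $O(\log m)$ maximum flow computations.

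After $Z_1$ is fixed, every arc of $E$ has $|c^\pi_e|\le n\varepsilon$. Consequently,

$$|a_e|\le4n^2D+1. \tag{6}$$

Each $a_e$ has $O(\log^3m)$ bits and can be computed by binary search, without a floor operation. Together with Lemmas 4 and 8, this gives the following theorem.

**Theorem 1.** *The median rounding algorithm solves any feasible minimum cost flow problem with finite bounds and arbitrary real data in $O(n\log(2m/n))$ iterations. Each iteration performs $O(\log m)$ maximum flow computations, finds an optimal flow and potentials for at most one problem with integer costs of $O(\log^3m)$ bits, and uses $O(m\log^3m)$ further operations. The constraints of each subproblem are the original ones, with some arcs fixed at one of their bounds.*

The numbers do not grow from one iteration to the next, because each iteration computes $\pi$ afresh from the original costs. Every entry of $\pi$ is an integer combination of the costs, and one pass increases the sum of the magnitudes of its coefficients by a factor of $O(n)$. For rational data, $\pi$, $\varepsilon$ and $\eta$ therefore have polynomial size.

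## 5. IMPLEMENTATION FOR INTEGER CAPACITIES

In this section, the supplies and bounds are integers of magnitude at most $U$, where $U\ge2$. The costs remain arbitrary.

Since arcs are fixed only at their bounds, every subproblem in Theorem 1 has integer data. By (6) and (R3), its flow can be found in $m^{1+o(1)}\log U$ time.

We also need the optimal potentials $p$, and one more application of (R3) provides them. Take the residual network of $y$ with the costs $a$, which has no negative cycle. Add a node $s$ with a zero-cost arc to every other node, and let $\lambda(i)$ be the shortest path distance from $s$ to $i$. Give every arc capacity $n$, and find a minimum cost flow that sends one unit from $s$ to each node of $N$.

Routing along shortest paths is feasible and costs $\sum_i\lambda(i)$. Any feasible flow costs this amount plus the sum, over all arcs $(i,j)$, of the flow times the nonnegative quantity $a_{ij}+\lambda(i)-\lambda(j)$. An optimal flow therefore uses only arcs with $\lambda(j)=\lambda(i)+a_{ij}$. These arcs reach every node from $s$, so a search along them determines $\lambda$. The potentials $p=-\lambda$ are optimal.

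An iteration thus takes $m^{1+o(1)}\log U$ time, and we obtain the following theorem.

**Theorem 2.** *A feasible minimum cost flow problem with arbitrary real costs, and with integer supplies and bounds of magnitude at most $U$, can be solved deterministically in $nm^{1+o(1)}\log U$ time.*

## 6. A STRONGLY POLYNOMIAL IMPLEMENTATION

In this section, we return to the input problem, with real supplies, zero lower bounds, and real or infinite capacities. We solve it with at most one application of Theorem 2 for each capacity scale.

The algorithm discards bounds without changing the optimal objective value. We use two more definitions.

**Current Problem.** The *current problem* is the input problem without the bounds discarded so far. Every arc will retain at least one finite bound.

**Two-Sided Arc.** An arc is *two-sided* if both of its bounds are finite in the current problem.

An arc that retains only its upper bound becomes an ordinary uncapacitated arc when we reverse it and use $u_e-x_e$ as its flow. Hence (R2) applies whenever at most $n$ two-sided arcs are allowed to vary.

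Figure 4 describes the algorithm. The flow $x^0$ is feasible for every current problem, and it supplies values for the arcs that are temporarily frozen.

```
algorithm scaling-median-rounding;
begin
    find a feasible flow x⁰ of the input problem;
    while there are more than n two-sided arcs do
    beg {phase}
        let X consist of the two-sided arcs, except n of largest capacity;
        Δ := max{u_e : e ∈ X};   δ := Δ/(8m²);

        using (R2), find an optimal flow x of the current problem
            with every e ∈ X frozen at x⁰_e;

        let Q be the current problem with the flow on each arc e
            further restricted to [x_e − mΔ, x_e + mΔ];
        obtain Q' from Q by moving each bound toward x_e until its
            distance from x_e is an integer multiple of δ;
        using Theorem 2, find an optimal flow x' of Q';

        for each two-sided arc e with u_e > Δ/m do
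            if x'_e ≤ u_e/2 then discard the upper bound of e
            else discard the lower bound of e;
    end; {phase}
    using (R2), solve the current problem, and find optimal potentials π;
    return a feasible flow of the input problem
        that is 0-optimal with respect to π;
end;
```

**Figure 4. The scaling median rounding algorithm.**

**Lemma 9.** *Each phase satisfies the following properties:*

*(a) It takes $nm^{1+o(1)}$ time.*

*(b) It preserves the optimal objective value of the current problem.*

**Proof.** We may assume inductively that the current problem has an optimal solution. The problem with $X$ frozen has the feasible solution $x^0$, and it is bounded because it is a restriction of the current problem. So (R2) finds $x$.

In the variables $z_e=(x'_e-x_e)/\delta$, the problem $Q'$ is a circulation problem with the feasible solution $z=0$. Its bounds are integers of magnitude at most $m\Delta/\delta=8m^3$, and each can be computed with $O(\log m)$ operations. Theorem 2 now gives part (a).

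For part (b), observe that unfreezing $X$ moves bounds outward by a total of $\sum_{e\in X}u_e\le m\Delta$. By Lemma 2, the current problem has an optimal solution within $m\Delta$ of $x$ on every arc. Hence every optimal solution of $Q$ is optimal for the current problem.

Passing from $Q'$ to $Q$ moves each of the $2m$ bounds outward by less than $\delta$. By Lemma 2 again, $Q$ has an optimal solution $x^*$ with

$$|x^*_e-x'_e|\le2m\delta=\frac{\Delta}{4m}\quad\text{for all } e\in A .$$

Let $e$ be a two-sided arc with $u_e>\Delta/m$. The bound discarded from $e$ is at distance at least $u_e/2$ from $x'_e$, while $|x^*_e-x'_e|<u_e/4$. Thus $x^*$ satisfies every discarded bound strictly. Discarding these bounds adds no arc to the residual network of $x^*$, so $x^*$ remains optimal. ♦

**Lemma 10.** *The algorithm performs at most $\min\{S,m/n\}$ phases and returns an optimal flow of the input problem.*

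**Proof.** Each phase discards a bound from the $n$ two-sided arcs outside $X$, so there are at most $m/n$ phases.

After a phase with parameter $\Delta$, every two-sided arc has capacity at most $\Delta/m$. The successive values of $\Delta$ are thus finite capacities, and no two of them lie in a common interval $(a/m,a]$. Hence there are at most $S$ phases.

Let $x^*$ be an optimal flow of the input problem. It is feasible for the final current problem, and by Lemma 9(b) it is optimal for that problem too. It therefore satisfies complementary slackness with $\pi$:

- If $c^\pi_e>0$, then $e$ has retained its lower bound and $x^*_e=0$.
- If $c^\pi_e<0$, then $e$ has retained a finite upper bound and $x^*_e=u_e$.

So the input problem has a feasible flow that is $0$-optimal with respect to $\pi$. One maximum flow computation finds such a flow, and any such flow is optimal. ♦

Outside the phases, the algorithm performs two maximum flow computations, one application of (R2), and one run of the Bellman–Ford algorithm to obtain $\pi$. These take $O(nm\log^2m)$ time.

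Only the set of discarded bounds passes from one phase to the next. Hence, for rational input, all numbers have polynomial size. Every call of (R3) is made on integers of $O(\log^3m)$ bits, whatever the size of the input data. We have proved our main result.

**Theorem 3.** *The scaling median rounding algorithm is deterministic and strongly polynomial. It solves the minimum cost flow problem with arbitrary real costs, supplies and capacities in $nm^{1+o(1)}(1+\min\{S,m/n\})$ time, where $S$ is the number of capacity scales. In particular, it takes $nm^{1+o(1)}$ time if the ratio of the largest finite capacity to the smallest is $m^{O(1)}$.*

We leave open whether the dependence on $S$ can be removed. Theorem 1 places no restriction on the ratios of the capacities. It would therefore suffice to find optimal flows and potentials deterministically in $m^{1+o(1)}$ time for real supplies and capacities and integer costs of $O(\log^3m)$ bits.
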